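# Variance Reduction with Unknown Cluster Probabilities: One Batch of Labels Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-momentum methods such as Discover (Tondji et al., 2021) remove the between-cluster variance of stochastic gradients when the cluster probabilities are known. We study unknown probabilities. The optimizer can evaluate the gradient of each of $N$ clusters, these gradients have norm at most $G$, and the only information about the probabilities is one batch of $n$ cluster labels. We show that this batch can be reused for any prescribed number of adaptive steps, in any dimension. With $n=O(\sqrt{\log N}\,(1+\sigma^2/\epsilon^2)\log^6(G/\epsilon))$, where $\sigma^2$ is the between-cluster variance, the mean squared gradient error, averaged over the steps, is at most $\epsilon^2$. When $G\ge\sigma^2/\epsilon$ and $\sigma\ge5\epsilon$, this is optimal for long runs up to the factor $\log^6(G/\epsilon)$. As a consequence, the same number of labels suffices to find an $\epsilon$-stationary point of a smooth nonconvex risk, whatever its smoothness constant. For $k$-class learning with bounded gradients and a supply of unlabeled inputs, $N$ is replaced by $k$. The dimension-free label complexity then falls from order $\epsilon^{-3}$ or $\epsilon^{-4}$ to the optimal $\epsilon^{-2}$, up to logarithms.

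## 1 Introduction

Let the data come from a finite set $\mathcal Z$ of $N$ clusters. Cluster $z$ has probability $p(z)$ and data distribution $\mathbb P_z$. For a loss $\ell$ and parameters $\theta\in\mathbb R^d$, the risk is

$$F(\theta)=\sum_{z\in\mathcal Z}p(z)f_z(\theta),\qquad f_z(\theta)=\mathbb E_{x\sim\mathbb P_z}\,\ell(\theta,x).\tag{1}$$

Without convexity, the usual goal is an $\epsilon$-stationary point, meaning $\|\nabla F(\theta)\|\le\epsilon$. Stochastic gradient descent (SGD) finds one from order $\epsilon^{-4}$ samples (Ghadimi & Lan, 2013). Variance reduction lowers this to $\epsilon^{-3}$ under mean-square smoothness (Fang et al., 2018; Cutkosky & Orabona, 2019). Estimating a single gradient takes only $\epsilon^{-2}$ samples. The extra samples are needed because the iterates become correlated with the data already used.

The gradient variance in (1) has an in-cluster part and a between-cluster part. Yuan et al. (2019) and Tondji et al. (2021) remove the second part with one momentum buffer per cluster. Their updates take $p$ as an input, and their analyses assume strong convexity. In many problems, however, $p$ is the unknown. We may hold ample data from each of many domains but only a few observations of the mixture on which the model will be used. Supervised learning is another example. If every input-label pair is a cluster, all cluster gradients can be computed, and the labeled examples serve only to estimate $p$.

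We ask how many draws from $p$ are needed to remove the between-cluster variance along a whole nonconvex trajectory. Throughout, the optimizer can evaluate any cluster on demand, and gradients have norm at most $G$. **Our results are as follows.**

- We construct a gradient estimator that reuses $n$ cluster labels for any prescribed number of adaptive steps. Its mean squared error, averaged over the steps, matches a fresh batch of size $n/\sqrt{\log N}$, up to logarithms of the accuracy. The bound involves neither the dimension nor the number of steps (Theorem 1).
- We show that the loss of $\sqrt{\log N}$ is unavoidable in general for this estimation problem (Theorem 2).
- We deduce that $\tilde O(\sqrt{\log N}(1+\sigma_{bet}^2/\epsilon^2))$ labels suffice for nonconvex stationarity, where $\sigma_{bet}^2$ is the between-cluster variance. This holds for smooth risks and, in the Goldstein sense, for nonsmooth ones (Theorems 3 and 4). Given unlabeled inputs, the number of classes replaces $N$ (Corollary 1).

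These results count labels. The computation is polynomial, but much heavier than that of SGD.

Section 2 reviews earlier methods, and Section 3 sets up the problem. Section 4 gives the algorithm and its guarantee, and Section 5 applies them to optimization. The proofs are in the appendix.

## 2 Variance Reduction and Sample Reuse

For a measure $\nu$ on $\mathcal Z$ and a map $g:\mathcal Z\to\mathbb R^d$, write $\nu(g)=\sum_z\nu(z)g(z)$. Let $\operatorname{Var}_p(g)=p(\|g-p(g)\|^2)$.

**Cluster control variates** (Yuan et al., 2019; Tondji et al., 2021) keep a running average $h_t(z)$ of the gradients of each cluster. For an example $x$ from cluster $z$, they step along

$$\nabla\ell(\theta_t,x)-h_t(z)+p(h_t).$$

If $p$ is unknown, one can substitute the empirical frequencies $\hat p$. Cauchy–Schwarz gives $\|\hat p(g)-p(g)\|^2\le\chi^2(\hat p,p)\operatorname{Var}_p(g)$ for all $g$ at once, which leads to $N\sigma_{bet}^2/\epsilon^2$ labels. Uniform convergence over $\theta$ pays a factor $d$ instead of $N$.

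**Recursive estimators** such as SPIDER and STORM track gradient differences on fresh samples. Their $\epsilon^{-3}$ rate is optimal when oracle calls are counted (Arjevani et al., 2023), and Chen et al. (2026) prove related oracle bounds that allow samples to be revisited. Such bounds do not limit what can be learned from a sample. Foster et al. (2019) obtain the sample complexity $\tilde O(\epsilon^{-2})$ for convex losses. For nonconvex losses, the best dimension-free exponent we know of is $3$; see the discussion in Arora et al. (2023).

**Adaptive data analysis** protects a sample by answering queries with differential privacy (Dwork et al., 2015). Private multiplicative weights (Hardt & Rothblum, 2010) answers $T$ scalar queries with values in $[0,1]$, each to accuracy $\epsilon$, from $\tilde O(\sqrt{\log N}\log T/\epsilon^3)$ samples (Bassily et al., 2016). Ghazi et al. (2024) extend that algorithm to vector queries. Lyu & Talwar (2025) show that $\epsilon^{-3}$ is necessary if the answers must also be accurate on the sample. Feldman & Steinke (2018) obtain errors that scale with the variance, with a sample size growing as $\sqrt T$.

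Our guarantee is on average over the steps, which is weaker than accuracy at every step but is what optimization needs. Our answers need not be close to the sample averages.

Several of our tools come from this literature. We use the conditional law of a data point given the transcript (Jung et al., 2020), moment bounds for Gaussian noise (Bun & Steinke, 2016), and per-point budgets (Feldman & Zrnic, 2021). Geometric schedules and repeated centering appear in private optimization and estimation (Feldman et al., 2020; Biswas et al., 2020). Our weight updates are projected online gradient descent (Zinkevich, 2003) and multiplicative weights with a second-order correction (Steinhardt & Liang, 2014). What we add is a cascade in which each part of the sample corrects the overfitting of the previous part.

## 3 Exploiting Clusters with Unknown Probabilities

**The estimation problem.** The estimator receives $n$ independent draws from $p$, which we call *labels*, and a horizon $T$. At step $t$ it is given a *table* $g_t:\mathcal Z\to\mathbb R^d$ and returns an estimate $v_t$ of $p(g_t)$. In optimization, $g_t(z)=\nabla f_z(\theta_t)$.

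The sequence of tables is *adaptive*. Each $g_t$ may depend on the earlier answers, on $p$, and on randomness that is independent of the labels and of the estimator's coins.

The estimator can also sample from a *reference distribution* $\pi$ that satisfies

$$p(z)\le B\,\pi(z)\quad\text{for all }z,$$

where $B\ge2$ is known. The uniform distribution always qualifies, with $B=N$. We discard clusters with $\pi(z)=0$. The letters $C$ and $c$ denote positive absolute constants.

**Gradient noise under reuse.** Suppose that a sample is accessed only through noisy averages. Given everything released, each label has some conditional law $p_1$. An estimator that fits the sample also fits $p_1$, so its overfitting is measured by the distance from $p_1$ to $p$. The usual analysis adds enough noise to make this distance $\epsilon$, and that is the source of the third power of $1/\epsilon$.

We allow the distance to be a constant. The correction $p/p_1$ is then a function close to $1$, so it is easier to learn than $p$ was. A second sample can learn it through twice as much noise, and therefore overfits half as much. A third sample corrects the second, and so on. Each level after the first halves the overfitting, and all these levels cost the same number of labels.

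## 4 Cascade Algorithms

Fix integers $J,m\ge1$. The basic procedure uses $J$ independent *folds* of $m$ labels, with empirical distributions $\hat p_1,\dots,\hat p_J$. It accepts a finite adaptive sequence of tables $q_t$ that, whatever the answers, satisfies

$$\sum_t\|q_t(z)\|^2\le1,\qquad\|q_t(z)\|\le\frac1{4BmJ}\qquad\text{for all }z\text{ and }t.\tag{2}$$

It keeps one scalar buffer $w_t^j(z)$ for each cluster and level. Superscripts on $w,q,y,c,e$ denote levels. Set

$$s_j=\frac{2^{j+7}\sqrt J}{m},\qquad\kappa=J+\log 2B,\qquad\eta_1=\frac{\sqrt\kappa}{s_1},\qquad\eta_j=\frac{2^{-j}}{s_j}\quad(j\ge2).$$

> **Algorithm 1 (Cascade).** Initialize $w_1^1\equiv\exp(-J)$ and $w_1^j\equiv1$ for $j\ge2$. At step $t$:
>
> 1. Set $q_t^J=q_t$ and $q_t^{j-1}=w_t^jq_t^j$ for $j=J,\dots,1$.
> 2. Output $a_t$, the average of $q_t^0$ over $\lceil B^2\exp(J)\rceil$ fresh draws from $\pi$.
> 3. For each $j\ge1$, draw $\xi_t^j\sim\mathcal N(0,I_d)$ and set
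> $$y_t^j=\hat p_j(q_t^j)+s_j\xi_t^j,\qquad c_t^j(z)=\langle q_t^j(z),\,y_t^j-a_t\rangle.$$
> 4. Update the buffers of every cluster:
> $$w_{t+1}^1=\min\big\{2B,\ w_t^1\exp\big(\eta_1c_t^1-2\kappa\|q_t^1\|^2\big)\big\},$$
> $$w_{t+1}^j=\operatorname{clip}_{[1-2^{-j},\,1+2^{-j}]}\big(w_t^j+\eta_jc_t^j\big)\qquad(j\ge2).$$

The *transcript* $\tau$ consists of all the $y_t^j$, the draws from $\pi$, and the outside randomness used to choose the tables. It determines all tables, buffers and answers. Let $p_j=\mathbb E[\hat p_j\mid\tau]$, and define the random set

$$\mathcal G=\big\{z:\ p(z)>0\ \text{ and }\ |\log(p_j(z)/p(z))|\le2^{-j-3}\text{ for all }j\big\}.$$

We abbreviate $\zeta=\exp(-J)$.

**Lemma 1 (overfitting of each fold).** *Under (2), $\mathbb E\,p(\mathcal G^c)\le\zeta^2$, and $\mathbb E\,p_j(\mathcal G^c)\le2\zeta$ for every $j$.*

Put $\bar p_0=\pi$ and $\bar p_j=\mathbf 1_{\mathcal G}\,p_j$ for $j\ge1$. The error at level $j$ is $e_t^j=\bar p_j(q_t^j)-a_t$. For random sequences, write $\langle e,e'\rangle_*=\mathbb E\sum_t\langle e_t,e'_t\rangle$, with norm $\|\cdot\|_*$. Finally, let $\mathcal A$ be the set of clusters on which some $q_t$ is nonzero, and let $\mu=\mathbb E\,p(\mathcal A)$.

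**Lemma 2 (cost of one level).** *Under (2),*

$$\|e^j\|_*^2\le\|e^{j-1}\|_*^2+C\zeta+\frac{C\mu}{m}\cdot\begin{cases}\sqrt{J\kappa},&j=1,\\ \sqrt J,&j\ge2.\end{cases}$$

*Consequently,*

$$\mathbb E\sum_t\|a_t-p(q_t)\|^2\le\frac{CJ^{3/2}\sqrt{\log B}}{m}\,\mu+CJ\zeta.\tag{3}$$

**Remark.** For $j\ge2$, level $j$ learns the ratio $p_j/p_{j-1}$, with errors weighted by the unknown measure $p_{j-1}$. This is possible because each buffer has its own regret bound. These bounds can be averaged afterwards under any measure.

Two further steps turn (3) into a bound in terms of the variance. Clusters are grouped by accumulated squared gradient, so that rare large gradients are charged in proportion to their probability. The tables are also recentered several times.

> **Algorithm 2 (Centered cascade).** Rescale so that $G=1$. Set $m=\lfloor n/(2J^3)\rfloor$, $R=4^J\lceil4BmJ\rceil^2$ and $\Lambda_i=4^{1-i}$. Create copies $(r,i)$ of Algorithm 1, for $1\le r\le J$ and $0\le i\le J$, on disjoint sets of labels. At step $t$, set $v_{t,0}=0$, and for $r=1,\dots,J$:
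>
> 1. Put $h_{t,r}=g_t-v_{t,r-1}$ and $A_{t,r}(z)=\frac1T\sum_{t'\le t}\|h_{t',r}(z)\|^2$.
> 2. Assign each $z$ to the largest $i\le J$ with $A_{t,r}(z)\le\Lambda_i$. Let $h_{t,r,i}$ equal $h_{t,r}$ on the clusters assigned to $i$, and zero elsewhere.
> 3. Submit $h_{t,r,i}/\sqrt{\Lambda_iTR}$ to copy $(r,i)$ for $R$ consecutive steps. Let $a_{t,r,i}$ be the average of its answers, multiplied by $\sqrt{\Lambda_iTR}$.
> 4. Let $v_{t,r}$ be the projection of $v_{t,r-1}+\sum_ia_{t,r,i}$ onto the unit ball.
>
> Return $v_t=v_{t,J}$.

**Theorem 1.** *Let $0<\gamma\le1/2$ and $K=C\sqrt{\log B}\,\log^6(1/\gamma)$, and assume $n\ge K$. Run Algorithm 2 with a suitable $J=\Theta(\log(1/\gamma))$. Then for every $p\le B\pi$, every $d$ and $T$, and every adaptive sequence of tables with $\|g_t(z)\|\le G$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|v_t-p(g_t)\|^2\le\frac Kn\cdot\frac1T\sum_{t=1}^T\mathbb E\operatorname{Var}_p(g_t)+\gamma G^2.\tag{4}$$

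*The number of table evaluations, draws from $\pi$ and vector operations is polynomial in $n$, $T$, $B$ and $1/\gamma$.*

The first term of (4) is the error obtained by drawing $n/K$ new labels at every step. The next result shows that its dependence on the number of clusters is correct. The proof adapts the interactive fingerprinting attack of Hardt & Ullman (2014) and Steinke & Ullman (2015).

**Theorem 2.** *Let $N\ge C$, $T\ge\log_2N$, $\sigma\ge5\epsilon$ and $G\ge\sigma^2/\epsilon$. Suppose that an estimator makes the left side of (4) at most $\epsilon^2$ for every $p$ on $N$ clusters and every adaptive sequence of scalar tables with $|g_t|\le G$ and $\operatorname{Var}_p(g_t)\le\sigma^2$. Then*

$$n\ge c\sqrt{\log N}\;\sigma^2/\epsilon^2.$$

## 5 Applications

In this section $F(\theta_1)-\inf F\le\Delta$, and $\operatorname{Var}_p(z\mapsto\nabla f_z(\theta))\le\sigma_{bet}^2$ wherever these gradients exist. The quantities $\gamma$, $K$ and $n\ge K$ are as in Theorem 1.

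**Smooth risks.** Let $g_t(z)$ be the average of $b$ fresh unbiased stochastic gradients of $f_z$ at $\theta_t$, each of norm at most $G$. Assume that the variance of one such gradient, averaged over $z\sim p$, is at most $\sigma_{in}^2$. Use the update

$$\theta_{t+1}=\theta_t-v_t/L.$$

**Theorem 3.** *If the $f_z$ are differentiable and $\nabla F$ is $L$-Lipschitz, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2L\Delta}T+\underbrace{\frac{4\sigma_{in}^2}b}_{\text{in-cluster}}+\underbrace{\frac{2K\sigma_{bet}^2}n}_{\text{between-cluster}}+2\gamma G^2.$$

Increasing $T$ or $b$ uses no further draws from $p$. For $\epsilon\le G/2$, take $\gamma=\epsilon^2/(8G^2)$, $T\ge8L\Delta/\epsilon^2$ and $b\ge16\sigma_{in}^2/\epsilon^2$. A uniformly chosen iterate then has $\mathbb E\|\nabla F\|^2\le\epsilon^2$ with

$$n=O\Big(\sqrt{\log B}\,\Big(1+\frac{\sigma_{bet}^2}{\epsilon^2}\Big)\log^6\frac G\epsilon\Big)\tag{5}$$

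labels. This number does not involve $d$, $L$ or $\Delta$.

The order $\sigma_{bet}^2/\epsilon^2$ is necessary even for two clusters. Let $\sigma\ge8\epsilon$, take $f_\pm(\theta)=\sigma\sqrt{1+\theta^2}\pm\sigma\theta$, and let $p(+)-p(-)$ be either $4\epsilon/\sigma$ or $-4\epsilon/\sigma$. An output of the wrong sign has $|F'|\ge4\epsilon$. So $\mathbb E|F'|\le\epsilon$ distinguishes the two cases with probability $3/4$, which takes $\Omega(\sigma^2/\epsilon^2)$ labels.

**Nonsmooth risks.** Now let each $f_z$ be $G$-Lipschitz, with exact gradients available where they exist. The Goldstein set $\partial_\delta F(\theta)$ is the closed convex hull of the gradients of $F$ within distance $\delta$ of $\theta$.

We use the clipped momentum method of Cutkosky et al. (2023). Split the $T$ steps into blocks of length $H$, put $D=\delta/(2H)$, and reset the momentum $u_t$ to zero at the start of each block. Evaluate the table at $x_t=\theta_t+\lambda_tu_t+\nu_t$, where $\lambda_t$ is uniform on $[0,1]$ and $\nu_t$ is uniform on the ball of radius $\delta/2$. Then update

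$$\theta_{t+1}=\theta_t+u_t,\qquad u_{t+1}=\operatorname{proj}_{\|u\|\le D}\Big(u_t-\frac{D}{G\sqrt H}\,v_t\Big).$$

**Theorem 4.** *The first iterate $\bar\theta$ of a uniformly chosen block satisfies*

$$\mathbb E\operatorname{dist}\big(0,\partial_\delta F(\bar\theta)\big)\le\frac{2H(\Delta+G\delta)}{\delta T}+\frac G{\sqrt H}+2\sqrt{\frac{K\sigma_{bet}^2}n+\gamma G^2}.$$

Hence the number of labels in (5) gives accuracy $\epsilon$ at any radius $\delta>0$. With fresh samples, the same optimizer uses order $\delta^{-1}\epsilon^{-3}$.

**Learning with few, possibly noisy, labels.** Consider classification with $k\ge2$ classes on a finite input space of any size. Make every input-label pair a cluster. Then $\sigma_{in}=0$, and $\sigma_{bet}^2$ is the ordinary gradient variance. Let $\pi$ attach a uniformly random class to an unlabeled input. This gives $p\le k\pi$, so Theorems 3 and 4 apply with $B=k$.

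**Corollary 1.** *Suppose that unlabeled inputs can be drawn from the input distribution, that the loss is $G$-Lipschitz in $\theta$ for every input and class, and that its gradient variance is at most $\sigma^2$. For $\epsilon\le G/2$,*

$$O\big(\sqrt{\log k}\,(1+\sigma^2/\epsilon^2)\log^6(G/\epsilon)\big)$$

*labeled examples suffice to reach $\mathbb E\|\nabla F\|\le\epsilon$, if the losses are differentiable and $F$ is $L$-smooth. Without smoothness, they suffice to reach $\mathbb E\operatorname{dist}(0,\partial_\delta F)\le\epsilon$. The numbers of unlabeled inputs and gradient evaluations are polynomial in $k$, $G/\epsilon$ and, respectively, $L\Delta/\epsilon^2$ or $\Delta/(\delta\epsilon)$.*

No assumption is made on the size of the model or on how the labels depend on the inputs.

## 6 Conclusion and Perspectives

When clusters can be evaluated on demand and gradients are bounded, the cluster probabilities need not be known. Up to logarithms, the labels that would estimate one gradient support an entire nonconvex optimization run.

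Three questions remain. We have not optimized the power of $\log(G/\epsilon)$, and we do not know whether any such factor is needed. Theorem 2 shows that $\sqrt{\log N}$ is necessary for estimating gradients, but it does not show this for finding a stationary point. Finally, it would be useful to have a version of the cascade whose cost per step is comparable to that of Discover.

## Appendix: Proofs

Since $\prod_{j\ge2}(1+2^{-j})\le2$, Algorithm 1 satisfies

$$\|q_t^j(z)\|\le2\|q_t(z)\|\quad(j\ge1),\qquad\|q_t^0(z)\|\le4B\|q_t(z)\|.\tag{6}$$

### A.1 Proof of Lemma 1

Condition on the outside randomness and on the draws from $\pi$. Both are independent of the folds. Given all folds $S$, let $P_S$ be the density of $(y_t^j)_{t,j}$.

Suppose that $S$ and $S'$ differ only in the first label of fold $j$, which is $z$ in $S$ and $z'$ in $S'$. Under $P_{S'}$,

$$\log\frac{P_S}{P_{S'}}=\sum_t\Big(\langle d_t,\xi_t^j\rangle-\tfrac12\|d_t\|^2\Big),\qquad d_t=\frac{q_t^j(z)-q_t^j(z')}{ms_j}.$$

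Each $d_t$ is determined by the earlier $y$'s. By (2) and (6),

$$\sum_t\|d_t\|^2\le2\rho_j,\qquad\text{where }\rho_j=\frac8{(ms_j)^2}=\frac{2^{-11}4^{-j}}{J}.$$

The variable $\exp\sum_t(\lambda\langle d_t,\xi_t^j\rangle-\lambda^2\|d_t\|^2/2)$ has mean one. Hence, for $\lambda\ge1$ or $\lambda\le0$,

$$\int P_S^\lambda P_{S'}^{1-\lambda}\le\exp\big(\lambda(\lambda-1)\rho_j\big).$$

Fix $z$ with $p(z)>0$. Draw $S'$ from its true law, and form $S$ by replacing the first label of fold $j$ with $z$. The labels of a fold enter symmetrically, so $p_j$ is the conditional law of that first label. By Bayes' rule,

$$r_j(z):=\frac{p_j(z)}{p(z)}=\frac{\mathbb E P_S}{\mathbb E P_{S'}}.$$

For the stated values of $\lambda$, the function $(x,y)\mapsto x^\lambda y^{1-\lambda}$ is jointly convex. Jensen's inequality therefore gives $\mathbb E\,r_j(z)^\lambda\le\exp(\lambda(\lambda-1)\rho_j)$.

In particular, $\mathbb E\,r_j(z)^{\pm\lambda}\le\exp(2\lambda^2\rho_j)$ for $\lambda\ge1$. Markov's inequality with $\lambda=2^{j+6}J$ gives

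$$\Pr\big(|\log r_j(z)|>2^{-j-3}\big)\le2\zeta^4.$$

Thus $\Pr(z\notin\mathcal G)\le2J\zeta^4\le\zeta^2$. By Cauchy–Schwarz, $\mathbb E[r_j(z)\mathbf 1_{z\notin\mathcal G}]\le\exp(\rho_j)\,\zeta\le2\zeta$. Averaging these two bounds over $z\sim p$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Fix $j\ge1$. We drop the level from $w_t,c_t,\xi_t,\eta$ and $s$. Let $\hat e_t=\hat p_j(q_t^j)-a_t$, so that

$$c_t=\langle q_t^j,\hat e_t\rangle+s\langle q_t^j,\xi_t\rangle.$$

By (2) and (6), $\|\hat e_t\|\le(2+4B)/(4BmJ)\le s$. We also use $\bar p_i\le2p$ for all $i\ge1$, which follows from the definition of $\mathcal G$.

**Reduction to a regret bound.** Define $u=\bar p_j/\bar p_{j-1}$ on the support of $\bar p_{j-1}$, which contains the support of $\bar p_j$. Since $q_t^{j-1}=w_tq_t^j$,

$$\delta_t:=e_t^j-e_t^{j-1}=\bar p_{j-1}\big((u-w_t)q_t^j\big).$$

Let

$$\mathcal R_j:=\langle\delta,\hat e\rangle_*=\mathbb E\,\bar p_{j-1}\Big(\sum_t(u-w_t)\langle q_t^j,\hat e_t\rangle\Big).$$

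The vector $\delta_t$ is a function of $\tau$, and

$$\mathbb E[\hat e_t\mid\tau]=e_t^j+b_t,\qquad\text{where }b_t=p_j(\mathbf 1_{\mathcal G^c}q_t^j).$$

Therefore $\mathcal R_j=\langle\delta,e^j+b\rangle_*$. Minkowski's inequality, (2) and (6) give $\sum_t\|b_t\|^2\le4p_j(\mathcal G^c)^2$. By Lemma 1, $\|b\|_*^2\le8\zeta$. Hence

$$\|e^j\|_*^2-\|e^{j-1}\|_*^2=2\mathcal R_j-2\langle\delta,b\rangle_*-\|\delta\|_*^2\le2\mathcal R_j+8\zeta.\tag{7}$$

**The noise.** The sum $M(z)=\sum_t\langle q_t^j(z),\xi_t\rangle$ is the final value of a martingale. It vanishes unless $z\in\mathcal A$, and $\mathbb EM(z)^2\le4\Pr(z\in\mathcal A)$. By Cauchy–Schwarz,

$$\mathbb E\,p(|M|)\le2\mu.\tag{8}$$

**Levels $j\ge2$.** On $\mathcal G$ we have $|\log u|\le\frac38\,2^{-j}$, so $|u-1|\le2^{-j}$. Clipping cannot increase the distance to $u$, and so

$$(w_{t+1}-u)^2\le(w_t-u)^2-2\eta(u-w_t)c_t+\eta^2c_t^2.$$

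Sum over $t$, and note that all $c_t$ vanish outside $\mathcal A$. At each cluster of $\mathcal G$,

$$\sum_t(u-w_t)c_t\le\frac{4^{-j}}{2\eta}\mathbf 1_{\mathcal A}+\frac\eta2\sum_tc_t^2.\tag{9}$$

Given the folds and everything generated before $\xi_t$, the mean of $c_t^2$ is at most $2s^2\|q_t^j\|^2$. Thus $\mathbb E\,p(\sum_tc_t^2)\le8s^2\mu$.

The noise contributes $s[(u-1)M-M']$ to the left side of (9), where $M'=\sum_t(w_t-1)\langle q_t^j,\xi_t\rangle$. As in (8), $\mathbb E\,p(|M'|)\le2^{1-j}\mu$.

Integrate (9) against $\bar p_{j-1}\le2p$ and take expectations. This gives

$$\mathcal R_j\le\frac{4^{-j}\mu}{\eta}+8\eta s^2\mu+8\cdot2^{-j}s\mu=17\cdot2^{-j}s\mu\le\frac{C\mu\sqrt J}{m}.$$

**Level 1.** Here $0\le u\le2B$ and $u\pi=\bar p_1\le2p$. Put

$$x_t=\eta\langle q_t^1,\hat e_t\rangle,\qquad\beta_t=\kappa\|q_t^1\|^2,\qquad\tilde w_t=w_t\exp(\eta c_t-2\beta_t).$$

Since $\eta s=\sqrt\kappa\le BJ$, we have $x_t^2\le\beta_t\le1/4$. Also $\sum_t\beta_t\le4\kappa\mathbf 1_{\mathcal A}$. Averaging over $\xi_t$ gives

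$$\mathbb E_{\xi_t}\tilde w_t=w_t\exp\big(x_t-\tfrac32\beta_t\big)\le w_t\exp(x_t-x_t^2)\le w_t(1+x_t).\tag{10}$$

Let $\Phi(w)=u\log(u/w)-u+w$, which is nonnegative. It is increasing for $w\ge u$, so the cap at $2B$ cannot increase it. Hence

$$\Phi(w_{t+1})-\Phi(w_t)\le-u(\eta c_t-2\beta_t)+\tilde w_t-w_t.$$

Moreover $\Phi(w_1)\le\kappa u+\zeta$. Summing over $t$ yields

$$\sum_t\big[ux_t-(\tilde w_t-w_t)\big]\le9\kappa u\mathbf 1_{\mathcal A}+\zeta+\sqrt\kappa\,u|M|.$$

This also holds outside $\mathcal A$, where the left side is zero.

Integrate against the fixed measure $\pi$, take expectations, and apply (8) and (10). We obtain

$$\eta\mathcal R_1\le18\kappa\mu+\zeta+4\sqrt\kappa\,\mu.$$

Since $1/\eta=256\sqrt{J/\kappa}/m$, it follows that $\mathcal R_1\le C\mu\sqrt{J\kappa}/m+C\zeta$. Together with (7), this proves the first claim.

**Summing the levels.** The draws from $\pi$ at step $t$ are independent of $q_t^0$. By (2) and (6), $\|e^0\|_*^2\le16\zeta$. Adding the bounds for the $J$ levels shows that $\|e^J\|_*^2$ is at most the right side of (3).

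It remains to pass from $\bar p_J$ to $p$. By Minkowski's inequality and (2),

$$\sum_t\|p(q_t)-\bar p_J(q_t)\|^2\le\|p-\bar p_J\|_1^2\le\big(2^{-J}+p(\mathcal G^c)\big)^2.$$

By Lemma 1, the expectation is at most $C\zeta$. Since $q_t^J=q_t$, this proves (3). ∎

### A.3 Proof of Theorem 1

Take $G=1$. Algorithm 2 uses $J^2(J+1)m\le n$ labels.

**Each copy satisfies (2).** The quantity $A_{t,r}(z)$ is nondecreasing in $t$ and at most $4$. The assignment rule therefore gives $\frac1T\sum_t\|h_{t,r,i}(z)\|^2\le\Lambda_i$, which is the first condition of (2). Each submitted value has norm at most $2/\sqrt{\Lambda_JR}\le1/(4BmJ)$, which is the second.

For a fixed copy, the labels and coins of all other copies count as outside randomness. So (3) applies to every copy.

**One centering round.** Fix $r$. Let $\mathcal A_i$ and $\mu_i$ be the set $\mathcal A$ and the number $\mu$ for copy $(r,i)$, and let $K_0=CJ^{3/2}\sqrt{\log B}/m$. By (3) and Jensen's inequality over the $R$ repetitions,

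$$\frac1T\sum_t\mathbb E\|a_{t,r,i}-p(h_{t,r,i})\|^2\le\Lambda_i\big(K_0\mu_i+CJ\zeta\big).$$

If $z\in\mathcal A_i$ and $i<J$, then $\Lambda_i<4A_{T,r}(z)$. Summing a geometric series gives

$$\sum_i\Lambda_i\mu_i\le6\,\mathbb E\,p(A_{T,r})+4^{1-J}.$$

Define

$$\bar\sigma^2=\frac1T\sum_t\mathbb E\operatorname{Var}_p(g_t),\qquad\mathcal E_r=\frac1T\sum_t\mathbb E\|v_{t,r}-p(g_t)\|^2.$$

Then $\mathbb E\,p(A_{T,r})=\bar\sigma^2+\mathcal E_{r-1}$. Projection onto the unit ball does not increase the distance to $p(g_t)$. By Cauchy–Schwarz over the $J+1$ values of $i$,

$$\mathcal E_r\le\alpha\big(\bar\sigma^2+\mathcal E_{r-1}+4^{-J}\big)+CJ^2\zeta,\qquad\alpha=6(J+1)K_0.$$

**Iteration.** Let $J=\lceil C'\log(1/\gamma)\rceil$, where $C'$ is fixed below. If the constant in $K$ is large enough in terms of $C'$, then $n\ge K$ implies $m\ge n/(4J^3)$ and

$$\alpha\le\frac{CJ^{11/2}\sqrt{\log B}}n\le\frac K{4n}\le\frac14.$$

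Since $\mathcal E_0\le1$, the recursion gives $\mathcal E_J\le\frac43\alpha\bar\sigma^2+CJ^2\zeta$. For a large enough absolute constant $C'$, the last term is at most $\gamma$. This proves (4).

**Cost.** The buffers are needed only at the labels and at the draws from $\pi$. At any such cluster, they can be recomputed from its past table values and the stored vectors $y$, $a$ and $v$. Both $R$ and $B^2\exp(J)$ are polynomial in $n$, $B$ and $1/\gamma$, which gives the stated cost. ∎

### A.4 Proof of Theorem 2

Set $D=\lfloor\frac12\log_2N\rfloor$, $h=\sigma^2/(5\epsilon)$ and $\mu=25\epsilon^2/\sigma^2\le1$. Suppose for contradiction that $\mu n\le c\sqrt D$, where $c$ is a small constant.

**The distribution.** Use one null cluster and the pairs $(i,k)\in[D]\times\{\pm1\}^D$. There are at most $N$ of these. Draw independent uniform keys $k_1,\dots,k_D\in\{\pm1\}^D$. Give mass $\mu/D$ to each $(i,k_i)$, and the remaining mass to the null cluster.

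The assumed guarantee holds for every choice of keys, so it holds on average. Let $I$ be the set of indices that appear among the labels. Then $\mathbb E|I|\le\mu n$.

**The tables.** In round $t\le D$, draw $\vartheta_t$ uniformly from $[-1,1]$, and then independent signs $x_{it}$ of mean $\vartheta_t$. Submit the table

$$g_t(i,k)=h\,\chi_{it}\,k(t)\,k_i(t)\,x_{it}$$

$\lfloor T/D\rfloor$ times. It is zero on all other clusters, and the flags $\chi_{it}\in\{0,1\}$ are defined below. Any steps left after the last round use the zero table.

These tables satisfy $|g_t|\le G$ and $\operatorname{Var}_p(g_t)\le h^2\mu=\sigma^2$. Their means are $p(g_t)=5\epsilon\,\bar x_t$, where $\bar x_t=\frac1D\sum_i\chi_{it}x_{it}$.

Let $a_t$ be the average answer in round $t$, divided by $5\epsilon$ and clipped to $[-1,1]$. The rounds cover at least half of the steps, so the assumed accuracy implies

$$\frac1D\sum_t\mathbb E(a_t-\bar x_t)^2\le\frac2{25}.\tag{11}$$

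Define the scores $W_{it}=\sum_{t'\le t}\chi_{it'}a_{t'}(x_{it'}-\vartheta_{t'})$. Set $\chi_{it}=1$ exactly when $|W_{i,t-1}|\le20\sqrt D$. A score freezes once it crosses this threshold, so $|W_{iD}|\le22\sqrt D$.

**The answers are far from $\vartheta_t$.** Condition on the labels, the estimator's coins and the earlier rounds. For $i\notin I$, the products $k_i(t)x_{it}$ are uniform signs, independent of $\vartheta_t$ and of all the signs $x_{1t},\dots,x_{Dt}$. Hence $a_t$ is a randomized function of those $x_{it}$ with $i\in I$ and $\chi_{it}=1$.

Let $\varphi(\vartheta)=\mathbb E[a_t\mid\vartheta_t=\vartheta]$. Differentiating the product law of the signs and integrating by parts gives the fingerprinting identity (Bun et al., 2017):

$$\mathbb E\sum_{i\in I}\chi_{it}a_t(x_{it}-\vartheta_t)=\mathbb E\big[(1-\vartheta_t^2)\varphi'(\vartheta_t)\big]=2\,\mathbb E[a_t\vartheta_t].$$

Sum over $t$ and use $\mathbb E\vartheta_t^2=1/3$:

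$$\frac1D\sum_t\mathbb E(a_t-\vartheta_t)^2\ge\frac13-\frac1D\,\mathbb E\sum_{i\in I}W_{iD}\ge\frac13-22c\ge\frac14.$$

**The true means are close to $\vartheta_t$.** For $i\notin I$, the score is a martingale whose increments have conditional variance at most $1$. By Kolmogorov's inequality, it crosses the threshold with probability at most $1/400$. For large $D$,

$$\mathbb E(\bar x_t-\vartheta_t)^2\le\frac1{400}+\frac{\mu n}D+\frac1D\le\frac1{100}.$$

By the triangle inequality, the left side of (11) is at least $(\frac12-\frac1{10})^2=\frac4{25}$, a contradiction. Therefore $n>c\sqrt D/\mu$, as claimed. ∎

### A.5 Proof of Theorem 3

Smoothness gives

$$F(\theta_{t+1})\le F(\theta_t)-\frac1{2L}\|\nabla F(\theta_t)\|^2+\frac1{2L}\|v_t-\nabla F(\theta_t)\|^2.$$

The in-cluster samples are outside randomness, so Theorem 1 applies. Unbiasedness and Jensen's inequality give

$$\mathbb E\|p(g_t)-\nabla F(\theta_t)\|^2\le\frac{\sigma_{in}^2}b,\qquad\mathbb E\operatorname{Var}_p(g_t)\le\sigma_{bet}^2+\frac{\sigma_{in}^2}b.$$

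By (4) and $K\le n$, the average of $\mathbb E\|v_t-\nabla F(\theta_t)\|^2$ over $t$ is at most

$$\frac{2K\sigma_{bet}^2}n+\frac{4\sigma_{in}^2}b+2\gamma G^2.$$

Summing the first inequality over $t$ completes the proof. ∎

### A.6 Proof of Theorem 4

By Rademacher's theorem, all $f_z$ are almost surely differentiable at $x_t$. On the exceptional event, use the zero table. Write $\nabla_t=\nabla F(x_t)=p(g_t)$.

Let $\bar F$ be the average of $F$ over balls of radius $\delta/2$. Then

$$\mathbb E\langle\nabla_t,u_t\rangle=\mathbb E\big[\bar F(\theta_{t+1})-\bar F(\theta_t)\big],\qquad\bar F(\theta_1)-\inf\bar F\le\Delta+G\delta.$$

The answers satisfy $\|v_t\|\le G$. Within a block, the calculation that gave (9) shows that $\sum_t\langle v_t,u_t-u\rangle\le DG\sqrt H$ for every $\|u\|\le D$. Choose $u$ of length $D$ in the direction opposite to $\sum_t\nabla_t$. Then

$$D\,\Big\|\sum_t\nabla_t\Big\|\le-\sum_t\langle\nabla_t,u_t\rangle+DG\sqrt H+2D\sum_t\|v_t-\nabla_t\|.$$

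All points $x_t$ of the block lie within distance $\delta$ of its first iterate. So $\frac1H\sum_t\nabla_t$ belongs to the Goldstein set at that iterate.

Sum over the blocks, take expectations, and divide by $DT$. The first term on the right telescopes. The last is bounded by Cauchy–Schwarz and (4), which gives the theorem. ∎
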